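# Sampling with Many Moment Constraints: A Polylogarithmic Reduction for Well-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness, safety and calibration requirements turn sampling into the minimization of KL divergence under moment constraints, and the number $m$ of constraints is often large. The usual approach learns the Lagrange multipliers, which takes $\Omega(m)$ samples. We show that this learning can be skipped. Suppose that the covariance of the constraint functions is well conditioned over the relevant tilts, that the multipliers and slacks are polynomially bounded, and that each inequality is either tight or has a definite slack. Then a sample within total variation $\varepsilon$ of the constrained optimum can be drawn with $\mathrm{polylog}(m/\varepsilon)$ calls to an unconstrained sampler for the augmented Lagrangian. The algorithm runs dual ascent on a multiplier that it sees only through Gaussian noise. A cancellation of cumulants keeps this noise Gaussian and stops it from growing. We also prove that a sampler for the ordinary Lagrangian needs $\Omega(\sqrt{m/\log m})$ calls in the worst case, and that the slack condition is necessary. As an application, high-temperature Ising models of bounded degree can be sampled in near-linear time from their moments alone.

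## 1 Introduction

Let $p_0$ be a probability distribution on a space $\Theta$, such as a Bayesian posterior. Let $g:\Theta\to\mathbb R^m$ list the requirements placed on it, indexed by equalities $\mathcal E$ and inequalities $\mathcal I$. The task is to sample from the solution $q^*$ of

$$\min_q\ \mathrm{KL}(q\,\|\,p_0)\quad s.t.\quad \mathbb E_q[g_i]=0\ \ (i\in\mathcal E),\qquad \mathbb E_q[g_i]\le0\ \ (i\in\mathcal I).\tag{1}$$

Liu, Tong & Liu (2021) developed gradient flows for (1) and analyzed them for one constraint, in continuous time and with infinitely many particles. They left finite computation and multiple constraints to later work. Behind both lies a basic question: *how much more does it cost to sample with $m$ constraints than with none?* Two settings show why the dependence on $m$ matters.

**Group-wise Constraints** A guarantee for every subgroup or every test input needs one constraint for each. The number $m$ then grows with the data.

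**Maximum Entropy Models** If $p_0$ is uniform and $g$ prescribes means and correlations, then $q^*$ is a graphical model specified by its moments. Here $m$ is at least the dimension.

The solution has the form $q^*\propto p_0e^{-\lambda^*\cdot g}$. We measure cost by the number of calls to an *oracle* that, given $\lambda\in\mathbb R^m$ and $a\in[0,1]$, returns an independent sample from the augmented Lagrangian tilt

$$p_{\lambda,a}(d\theta)\ \propto\ \exp\Big(-\lambda\cdot g(\theta)-\frac a2|g(\theta)|^2\Big)\,p_0(d\theta).\tag{2}$$

Each call is an ordinary unconstrained sampling problem. We write $p_\lambda=p_{\lambda,0}$.

**Contribution** i) Under a multivariate strengthening of the variance assumption of Liu et al., we draw $N$ nearly independent samples from $q^*$ with $\tilde O(\kappa^4+\kappa^2\gamma^{-2}+\kappa N)$ calls (Theorem 2.3). Here $\kappa$ is a condition number and $\gamma$ is a lower bound on the nonzero slacks. The number of constraints and the accuracy enter only through logarithms. ii) We prove three lower bounds (Theorem 2.9). Learning a usable multiplier takes $\Omega(m)$ calls. Sampling with $a=0$ takes $\tilde\Omega(\sqrt m)$ calls. The factor $\gamma^{-2}$ is needed, up to a logarithm, whenever $\gamma\ge\log m/\sqrt m$. iii) We apply the reduction to log-concave targets with linear constraints and to high-temperature Ising models (Section 3).

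**Overview of the Main Algorithm**

Fix a small $\eta>0$. Call $Y$ a *copy of $\lambda$ of weight $n$* if $Y\sim\mathcal N(\lambda,\frac\eta nI)$. The algorithm stores only a copy of its current multiplier. The weight is polylogarithmic, so $Y$ is roughly $\sqrt m$ away from $\lambda$, and $p_Y$ need not resemble $p_\lambda$. Nevertheless, a copy of weight one suffices to sample from $p_\lambda$, because its noise can serve as the driving noise of a Markov chain.

The difficulty is to turn a copy of $\lambda$ into a copy of the dual ascent iterate $\lambda+\tau\mathbb E_{p_\lambda}[g]$. The new error must again be an isotropic Gaussian. Almost no weight may be lost, since a constant-factor loss over $\log m$ steps would cost a power of $m$.

We split $Y$ into independent copies $Y_0,\dots,Y_J$, use $Y_j$ to produce a sample $\theta_j$ for each $j\ge1$, and set

$$Y^+=\frac{n-M}{n}\,Y_0+\frac1n\sum_{j=1}^J\big[u_jY_j+\eta(u_j-b_j)\,g(\theta_j)\big],\qquad M=\sum_ju_j.\tag{3}$$

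Because $\theta_j$ depends on $Y_j$, the unknown part of the $k$-th cumulant of the $j$-th term is proportional to $b_j^k-u_j^k$. Choosing two lists of numbers with matching power sums removes these parts for all $k$ from $2$ to a logarithmic order.

## 2 Main Results

Section 2.1 collects the background. Section 2.2 gives the method and its analysis, and Section 2.3 gives the lower bounds. Proofs are in Appendix B.

### 2.1 Review on Tilts and Gaussian Copies

Define
$$F_a(\lambda)=\log\mathbb E_{p_0}\big[e^{-\lambda\cdot g-a|g|^2/2}\big],\qquad F=F_0,\qquad\mu(\lambda)=\mathbb E_{p_\lambda}[g].$$
We assume throughout that $F$ is finite on $\mathbb R^m$. Then $\mu=-\nabla F$ and $\nabla^2F_a(\lambda)=\mathrm{Cov}_{p_{\lambda,a}}(g)$. We write $\mathrm{cum}_k$ for the $k$-th cumulant tensor and $\|\cdot\|$ for the Hilbert–Schmidt norm. The letters $\xi$ and $G$ denote fresh standard Gaussian vectors.

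**Splitting** If $Y$ is a copy of $\lambda$ of weight $n=n_1+n_2$, then
$$Y+\sqrt{\frac{\eta n_2}{nn_1}}\,\xi\qquad\text{and}\qquad Y-\sqrt{\frac{\eta n_1}{nn_2}}\,\xi$$
are independent copies of weights $n_1$ and $n_2$. Their weighted average is $Y$. This operation does not use $\lambda$.

**Sampling from a Copy** For an integer $K$, put
$$\alpha=\tfrac1{10},\qquad L=K^2,\qquad\eta=\tfrac{\alpha}{2L}.$$
The routine $\mathrm{Block}(Y)$ takes a copy of weight one and splits it into $L$ copies $Y^{(1)},\dots,Y^{(L)}$, each of covariance $\frac\alpha2I$. Starting from $w_0=0$, it computes
$$s_\ell=Y^{(\ell)}+w_{\ell-1},\qquad\theta^{(\ell)}\sim p_{s_\ell,\alpha},\qquad w_\ell=-\alpha\,g(\theta^{(\ell)})+\sqrt{\alpha/2}\,\xi_\ell\tag{4}$$
for $\ell=1,\dots,L$, and returns $\theta^{(L)}$. This is the proximal sampler of Lee, Shen & Tian (2021) for $p_\lambda$, run in the space of constraint values, with half of its noise supplied by the copies.

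### 2.2 Gaussian Primal-Dual Method

Each iteration applies (3) and then an approximate projection. To project, we split off a small copy, use it to see which coordinates have left their allowed range, and reset those coordinates. Algorithm 1 in Appendix A gives the details.

**Convergence Analysis**

Let $\Lambda=\prod_i[l_i,r_i]\subset[-B,B]^m$ be a known box, where $B\ge1$ and $l_i=0$ for $i\in\mathcal I$. Let $\Lambda^\rho$ be its closed $\ell_\infty$-neighborhood of radius $\rho$. The constants $\gamma\in(0,1]$ and $\kappa\ge1$ below are also known.

**Assumption 2.1.** *There is $\lambda^*\in\Lambda$ such that, for every $i$, either $\mu_i(\lambda^*)=0$, or else $i\in\mathcal I$, $\lambda_i^*=0$ and $-B\le\mu_i(\lambda^*)\le-\gamma$.*

These are the KKT conditions with a gap in the slacks, so $q^*=p_{\lambda^*}$. If all constraints are tight, we take $\gamma=1$. Nonzero multipliers may be arbitrarily small.

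**Assumption 2.2.** *We have $\mathrm{Cov}_{p_\lambda}(g)\succeq\kappa^{-1}I$ for $\lambda\in\Lambda^1$, and one of the following holds:*

*(G) $\mathrm{Cov}_{p_{\lambda,a}}(g)\preceq I$ for all $a\in[0,1]$ and $\lambda\in\mathbb R^m$;*

*(L) $|g_i|\le1$ for all $i$, and $\mathrm{Cov}_{p_{\lambda,a}}(g)\preceq I$ for all $a\in[0,1]$ and $\lambda\in\Lambda^{5K}$.*

Liu et al. assume two-sided variance bounds along their trajectory. Assumption 2.2 is stronger, since it covers a region of multipliers and includes $a>0$. The constant $1$ is a normalization of $g$. The upper bound holds, for example, if the tilts satisfy a Poincaré inequality with constant $c$ and $g$ is $c^{-1/2}$-Lipschitz. For bounded $g$, bounds on any fixed neighborhood of the box can be put in the form (L) by shrinking $g$, as in the proof of Corollary 3.2.

**Theorem 2.3.** *There is a universal constant $C_0$ with the following property. Let $\varepsilon\in(0,1)$ and $N\ge1$, and let $K$ be an integer with*
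$$K\ge C_0\log\frac{2m\kappa BN}{\gamma\varepsilon}.$$
*Under Assumptions 2.1 and 2.2, Algorithm 1 returns $N$ points whose joint law is within total variation $\varepsilon$ of $(q^*)^{\otimes N}$. It makes*
$$O\big(\kappa^4K^{27}+\kappa^2\gamma^{-2}K^{11}+\kappa NK^5\big)$$
*oracle calls, with one evaluation of $g$ and $O(m)$ further real operations per call.*

*If each call is accurate only to total variation $\delta$, the error bound grows by $\delta$ times the number of calls. In case (L), this accuracy is needed only for $\lambda\in\Lambda^{5K}$.*

The proof uses the parameters
$$\begin{gathered}T=\lceil40\kappa K^3\rceil,\qquad M=\big\lceil\max\{18^3T^3K^{13},\ 5120K^3T\gamma^{-2},\ N\}\big\rceil,\\ J=M+K,\qquad R=3(MK^5)^{1/3},\qquad\Delta=\frac M{2T}.\end{gathered}\tag{5}$$
They satisfy $KR^2\le\Delta$. The hypotheses of Theorem 2.3 are in force for the rest of this subsection.

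**Lemma 2.4.** *If $Y$ is a copy of $\lambda\in\Lambda^2$ of weight one, then the law of $\mathrm{Block}(Y)$ is within total variation $e^{-K^2}$ of $p_\lambda$.*

Tilting a Gaussian only moves its mean, and Lemma 2.4 applies at the new mean as well. The lemma therefore controls the *joint* law of $Y$ and $\mathrm{Block}(Y)$. This gives the central identity.

**Lemma 2.5.** *Let $Y$ be a copy of $\lambda\in\Lambda^1$ of weight one, let $\theta=\mathrm{Block}(Y)$, and let $|u|,|b|\le R$. Put*
$$Z=u(Y-\lambda)+\eta(u-b)\big(g(\theta)+\sqrt5\,G\big),$$
$$\Psi(t)=\tfrac12\big(\eta u^2+5\eta^2(u-b)^2\big)|t|^2+F(\lambda+\eta bt)-F(\lambda+\eta ut).$$
*There is a random vector $\bar Z$, within total variation $e^{-K^2}$ of $Z$, that has Poincaré constant at most $4\eta R^2$ and satisfies*
$$\|\mathrm{cum}_k(\bar Z)-\nabla^k\Psi(0)\|\le e^{-K^2/5},\qquad1\le k\le K.$$

The pair $(u,b)=(1,-1)$ moves the mean in the ascent direction and cancels all even derivatives of $F$. A few additional pairs cancel the higher odd ones.

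**Lemma 2.6.** *There are explicit pairs $(u_j,b_j)\in[-R,R]^2$, $1\le j\le J$, such that*
$$\sum_ju_j=M,\qquad\sum_ju_j^2=M+\frac{KR^2}2,\qquad\sum_j(u_j^k-b_j^k)=\begin{cases}2M,&k=1,\\0,&2\le k\le K.\end{cases}$$

The weight lost in a step is of order $KR^2$, which grows only like $M^{2/3}$. The available weight is of order $M$, so a large $M$ pays for all $T$ steps.

It remains to pass from cumulants to total variation. The dimension must not multiply the small ratio $\rho/s$ below.

**Lemma 2.7.** *Let $S$ be a sum of $J$ independent random vectors in $\mathbb R^m$, each with Poincaré constant at most $\rho^2$. Let $E_k$ be the difference between the $k$-th cumulants of $S$ and of $\mathcal N(y,vI)$, where $v\ge0$. For every $s>0$,*
$$\mathrm{TV}\Big(S+\sqrt2\,sG,\ \mathcal N\big(y,(v+2s^2)I\big)\Big)\le\sum_{k=1}^K\frac{\|E_k\|}{s^k}+J\sqrt{m\,K!}\,\Big(\frac\rho s\Big)^{K+1}.$$

**Proposition 2.8.** *Given a copy of $\lambda\in\Lambda^1$ of weight $n\in[3M,4M]$, the ascent step of Algorithm 1 returns, up to total variation $e^{-K}$, a copy of $\lambda+\tau\mu(\lambda)$ of weight $n-\Delta$. Here $\tau=2M\eta/n$.*

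### 2.3 Lower Bounds

Consider algorithms that know $g$ and the constants, access $p_0$ only through the oracle, and make at most $n$ calls.

**Theorem 2.9.** *Let $m$ be sufficiently large. The following hold in the worst case over instances satisfying Assumptions 2.1 and 2.2(G) with $\kappa=1$ and $B=m$.*

*(a) With equality constraints, finding $\hat\lambda$ such that $\mathrm{TV}(p_{\hat\lambda},q^*)\le1/2$ with probability at least $1/2$ requires $n\ge m/8$.*

*(b) With equality constraints and calls restricted to $a=0$, sampling $q^*$ within total variation $1/3$ requires $n\ge\frac18\sqrt{m/\log m}$.*

*(c) With inequality constraints and $\gamma\in[\log m/\sqrt m,\,1]$, sampling $q^*$ within total variation $1/3$ requires $n\ge(2\gamma^2\lceil\log m\rceil)^{-1}$.*

In its dependence on $m$, sampling is thus exponentially cheaper than learning the multiplier. The quadratic term in (2) also gives an exponential saving.

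## 3 Applications

**Log-Concave Targets with Linear Constraints** In this setting each oracle call is as well conditioned as the original problem.

**Corollary 3.1.** *Let $p_0\propto e^{-f}$ on $\mathbb R^d$, with $I\preceq\nabla^2f\preceq\kappa I$. Impose $\mathbb E_q[A\theta]=c$, where $A$ has orthonormal rows, and suppose that a bound $H\ge\max\{1,|\mathbb E_{p_0}[A\theta]-c|\}$ is known. Then $q^*$ can be sampled within total variation $\varepsilon$ using $O(\kappa^4\log^{27}(2d\kappa H/\varepsilon))$ samples from densities whose potentials have Hessians between $I$ and $(\kappa+1)I$.*

Hence the dimension dependence of any high-accuracy log-concave sampler carries over, up to logarithms, even when all $d$ means are prescribed.

**Ising Models Specified by Moments** Consider a graph with $d$ vertices and degrees at most $D$, where $D\ge1$. For each vertex or edge $S$, let $\chi_S(x)=\prod_{i\in S}x_i$ on $\{\pm1\}^d$.

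**Corollary 3.2.** *Let $q^*\propto\exp(-\sum_S\beta_S\chi_S)$, with unknown parameters satisfying $|\beta_i|\le1$ and $|\beta_{ij}|\le1/(4D)$. Given the graph and the exact moments $c_S=\mathbb E_{q^*}[\chi_S]$, one can sample $q^*$ within total variation $\varepsilon$ in $O_D(d\log^{36}(2d/\varepsilon))$ real operations.*

Operation counts treat the numbers in Lemma 2.6, which depend only on $K$ and $M$, as precomputed.

## 4 Related Works, Limitations, Conclusion

**Related Works** The closest work is that of Liu et al. (2021) and Chamon, Karimi & Korba (2024). The latter analyze a discrete-time primal-dual Langevin method with several constraints. Their rates are polynomial in the accuracy and involve a bound on $\mathbb E|g|^2$, a quantity of order at least $m/\kappa$ here. Kook et al. (2024) study particle approximations of mean-field minimizers, and Sharrock et al. (2026) remove the leading term of the particle bias. Generating samples from moments without fitting parameters is the aim of herding (Welling, 2009) and of moment guided diffusion (Lempereur et al., 2026). We know of no earlier bound for (1) that is polylogarithmic in $m$.

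Several ingredients have precedents.

- Sampling can tolerate noise that optimization cannot (Ceperley & Dewing, 1999; Chen et al., 2026).
- Gaussian-blurred intermediate quantities are used in the subpolynomial unconstrained samplers of OpenAI (2026) and Guo et al. (2026).
- Splitting is the Gaussian cloning of average-case reductions (Brennan, Bresler & Huleihel, 2018).
- Recovering Gaussian noise from the output of a chain is reminiscent of the Brownian Burke theorem (O'Connell & Yor, 2001).
- Lemma 2.6 solves a real variant of the Prouhet–Tarry–Escott problem.
- Lemma 2.7 adapts arguments of Ledoux, Nourdin & Peccati (2015) and Fathi (2018) to summands whose cumulants cancel only in the sum.
- Theorem 2.9(b) uses the variance inflation behind sample amplification bounds (Axelrod et al., 2020). Part (c) uses moment-matching priors (Lepski, Nemirovski & Spokoiny, 1999).

The new step is the nearly lossless update (3), which lets a whole dual iteration run on Gaussian copies.

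**Limits and Future Directions** The exponents in Theorem 2.3 are large and unoptimized, and we make no claim of practical efficiency. The result is a reduction, so it gives a fast algorithm only when the tilts (2) can be sampled quickly. It does not cover nearly dependent constraints, for which $\kappa$ is large, at polylogarithmic cost. The optimal dependence on $\kappa$ remains open.

# A Detailed Formulation of the Algorithm

**Algorithm 1** Gaussian Primal-Dual Method

Use the parameters (5) and the pairs of Lemma 2.6. Set $n=4M$ and $\zeta=\eta\gamma/8$. Draw a copy $Y$ of weight $n$ of any point of $\Lambda$. Repeat the following two steps $T$ times.

1. **Ascent.** Split $Y$ into $Y_1,\dots,Y_J$ of weight one and $Y_0$ of weight $n-J$. Compute $\theta_j=\mathrm{Block}(Y_j)$ for $j\ge1$, and form $Y^+$ by (3). Set
$$Y\leftarrow Y^++\Big(\frac\eta{n-\Delta}-\frac\eta{n^2}\Big[\frac{(n-M)^2}{n-J}+\sum_ju_j^2\Big]\Big)^{1/2}\xi,\qquad n\leftarrow n-\Delta.$$
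2. **Projection.** Split off a copy $V$ of weight $\Delta$, call the remainder $Y$, and set $n\leftarrow n-\Delta$. For each $i$, if $V_i<l_i-\zeta$, redraw $Y_i\sim\mathcal N(l_i,\eta/n)$. If $V_i>r_i+\zeta$, redraw $Y_i\sim\mathcal N(r_i,\eta/n)$.

At the end $n=3M$. Split off $N$ copies of weight one and return the output of $\mathrm{Block}$ on each.

# B Proofs

The constants $c,C>0$ are universal and do not depend on $C_0$. Call a quantity *moderate* if it is bounded by a fixed polynomial in $m,\kappa,B,N,1/\gamma,1/\varepsilon$ and $K$. All parameters in (5) are moderate. Only finitely many such polynomials occur, so we choose $C_0$ large enough that each is at most $e^{K/100}$.

We use three standard facts (Bakry, Gentil & Ledoux, 2014; Otto & Villani, 2000). Suppose that $\nu\propto e^{-V}$ on a convex set, with $\nabla^2V\succeq\vartheta I$. Then:

- $\nu$ has Poincaré constant at most $1/\vartheta$, that is, $\mathrm{Var}_\nu f\le\vartheta^{-1}\mathbb E_\nu|\nabla f|^2$;
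- centered unit linear functionals are sub-Gaussian with variance proxy $1/\vartheta$;
- $W_2(\nu',\nu)\le\vartheta^{-1}\|\nabla\log(d\nu'/d\nu)\|_{L^2(\nu')}$.

## B.1 Proofs for one block

Let $Q=\mathbb R^m$ in case (G) and $Q=[-K,K]^m$ in case (L). Given the past, each of $Y^{(\ell)}-\lambda$ and $w_\ell$ falls outside $Q$ with probability at most $2me^{-8K^2}$. If they all lie in $Q$ and $\lambda\in\Lambda^2$, then the covariance upper bound applies at $s_\ell$ and at $s_\ell+2w_\ell$. Also,
$$|\mu(\lambda)|\le|\mu(\lambda^*)|+|\lambda-\lambda^*|\le5B\sqrt m\qquad(\lambda\in\Lambda^2).\tag{6}$$
Integrating out $\theta^{(\ell)}$ in (4) shows that, given $s_\ell=s$, the vector $w_\ell$ has density
$$(\pi\alpha)^{-m/2}\exp\big(-|w|^2/\alpha+F_{3\alpha}(s+2w)-F_\alpha(s)\big).\tag{7}$$

*Proof of Lemma 2.4.* If $\theta\sim p_\lambda$ and $s\mid\theta\sim\mathcal N(\lambda-\alpha g(\theta),\alpha I)$, then Bayes' rule gives $\theta\mid s\sim p_{s,\alpha}$. Consider a second chain (4), marked by stars and started from $w_0^*=-\alpha g(\theta)+\sqrt{\alpha/2}\,\xi$. All its samples have law $p_\lambda$. By (6), $\mathbb E|w_0^*|^2\le CB^2m$.

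In both chains, condition each successive draw of $Y^{(\ell)}-\lambda$ and $w_\ell$, including $w_0^*$, to lie in $Q$. This changes their laws by at most $CLme^{-8K^2}$ in total variation, and at most doubles $\mathbb E|w_0^*|^2$.

Let $\nu_s$ be (7) conditioned on $Q$. Its potential has Hessian at least $(2/\alpha-4)I=16I$, and $|\nabla\log(\nu_s/\nu_{s'})|\le2|s-s'|$. Hence
$$W_2(\nu_s,\nu_{s'})\le|s-s'|/8.$$
Coupling the chains with the same $Y^{(\ell)}$ gives
$$\mathbb E|s_L-s_L^*|\le CB\sqrt m\,8^{-L}.\tag{8}$$
Finally, $\mathrm{KL}(p_{s,\alpha}\|p_{s',\alpha})\le|s-s'|^2/2$ for the points in question. By Pinsker's inequality, the total error is at most $CB\sqrt m\,8^{-L}+CLme^{-8K^2}\le e^{-K^2}$. $\square$

*Proof of Lemma 2.5.* The output of the block does not depend on $\xi_L$, so we may take $G=-\xi_L$. Then
$$g(\theta)+\sqrt5\,G=-\frac{w_L}\alpha,\qquad Z=\frac uL\sum_\ell(Y^{(\ell)}-\lambda)-\frac{u-b}{2L}\,w_L.$$
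Let $\Omega$ be the event that all $Y^{(\ell)}-\lambda$ and $w_\ell$ lie in $Q$. Then $\mathbb P(\Omega^c)\le e^{-K^2}$. Let $\bar Z$ be $Z$ conditioned on $\Omega$.

*Poincaré inequality.* By (7), the joint law of $(Y^{(\ell)},w_\ell)_{\ell\le L}$ has potential
$$\sum_\ell\Big[\frac{|Y^{(\ell)}-\lambda|^2+|w_\ell|^2}\alpha+F_\alpha(s_\ell)-F_{3\alpha}(s_\ell+2w_\ell)\Big].$$
The function $F_\alpha$ is convex. On the convex set $\Omega$, the second derivative in a direction $(\dot y,\dot w)$, with $\dot w_0=0$, is therefore at least
$$20(|\dot y|^2+|\dot w|^2)-\sum_\ell|\dot y_\ell+\dot w_{\ell-1}+2\dot w_\ell|^2\ \ge\ 10(|\dot y|^2+|\dot w|^2).$$
Here we bounded the sum by $(|\dot y|+3|\dot w|)^2$. The linear map defining $Z$ has squared operator norm at most $2R^2/L$. So $\bar Z$ has Poincaré constant at most $R^2/(5L)=4\eta R^2$.

*Exponential moments.* Fix a unit vector $e$. For $\lambda'\in\Lambda^2$, let $P_{\lambda'}$ be the output law of a block run on a copy of $\lambda'$. Under both $P_{\lambda'}$ and $p_{\lambda'}$,
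$$\mathbb E\exp\big(|e\cdot g|/(B\sqrt m)\big)\le C.\tag{9}$$
In case (L), this holds because $|e\cdot g|\le\sqrt m$. In case (G), $e\cdot g$ is sub-Gaussian under $p_{\lambda'}$ with proxy $1$, and (6) bounds its mean. Under $P_{\lambda'}$, the strong log-concavity just proved makes $e\cdot w_L/\alpha$ sub-Gaussian with proxy $10$. Jensen's inequality removes the independent Gaussian term. The mean of $g$ is $-\mathbb E\nabla F_\alpha(s_L)$, which is within $1$ of $\mu(\lambda')$ by (8). This proves (9).

Put $z_0=c/(RB\sqrt m)$. For small $c$, (9) shows that $\mathbb E\exp(z\,e\cdot\bar Z)$ and $\exp\Psi(ze)$ extend holomorphically to $|z|\le z_0$, where both stay within $1/2$ of $1$. For the second function, write it as a Gaussian factor times a ratio of two moment generating functions of $e\cdot g$ under $p_\lambda$.

*The identity.* Let $z\in[-z_0,z_0]$. Tilting by $\exp(zu\,e\cdot(Y-\lambda))$ keeps the $Y^{(\ell)}$ independent and moves their common mean to $\lambda'=\lambda+\eta uze\in\Lambda^2$. Therefore
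$$\mathbb E\exp(z\,e\cdot Z)=\exp\Big(\tfrac12\big(\eta u^2+5\eta^2(u-b)^2\big)z^2\Big)\ \mathbb E_{P_{\lambda'}}\exp\big(\eta(u-b)z\,e\cdot g\big).$$
With $p_{\lambda'}$ in place of $P_{\lambda'}$, the right side is exactly $\exp\Psi(ze)$. By Lemma 2.4, (9) and Cauchy–Schwarz, this replacement costs at most $Ce^{-K^2/2}$. Conditioning on $\Omega$ costs no more.

*Derivatives.* The function $h(z)=\log\mathbb E\exp(z\,e\cdot\bar Z)-\Psi(ze)$ thus satisfies $|h|\le2$ on the disc and $|h|\le Ce^{-K^2/2}$ on its real diameter. Seen from a point with $|z|\le z_0/3$, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac13>\frac12$ in the half-disc. Since $\log|h|$ is subharmonic, $|h|\le Ce^{-K^2/4}$ at such points. Cauchy's estimate gives
$$|h^{(k)}(0)|\le C\,k!\,(3/z_0)^ke^{-K^2/4}.$$
The number $h^{(k)}(0)$ is the value of the symmetric tensor $\mathrm{cum}_k(\bar Z)-\nabla^k\Psi(0)$ at $(e,\dots,e)$. Polarization costs a factor $k^k/k!$, and passing from entries to the Hilbert–Schmidt norm costs $m^{k/2}$. For $k\le K$, the norm is therefore at most $C(3K\sqrt m/z_0)^Ke^{-K^2/4}$. The base is moderate, so this is at most $e^{-K^2/5}$. $\square$

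## B.2 Proofs for the ascent step

*Proof of Lemma 2.6.* Take $M$ of the pairs equal to $(1,-1)$. For the other $K$ pairs, let $u_1,\dots,u_K$ be the roots of the rescaled Chebyshev polynomial $U(z)=\cos(K\arccos(z/R))$. Their sum is $0$ and the sum of their squares is $KR^2/2$. Put
$$E(z)=\exp\Big(-2M\sum_{k\ge3,\ k\text{ odd}}\frac{z^{-k}}k\Big),\qquad|z|>1.$$
Let $P$ be the polynomial part of the Laurent expansion of $UE$ at infinity, and let $b_1,\dots,b_K$ be its roots. The polynomials $P$ and $U$ have the same leading term, and $P/U=E+O(z^{-K-1})$. Taking logarithms and comparing coefficients gives, for $1\le k\le K$,
$$\sum_{j\le K}(b_j^k-u_j^k)=\begin{cases}2M,&k\ge3\text{ odd},\\0,&\text{otherwise}.\end{cases}$$
Together with the $M$ pairs $(1,-1)$, this gives the stated power sums.

It remains to locate the $b_j$. Let $\Gamma$ be the ellipse $\{R\cosh(1/K+i\phi):\phi\in\mathbb R\}$. Its length is at most $4\pi R$, and its distance from $[-R,R]$ is at least $R/(2K^2)$. On $\Gamma$ we have $|U|\le\cosh1\le2$ and $|z|\ge R/K\ge2$. The exponent of $E$ is then at most $MK^3/R^3\le1$ in modulus, so $|E-1|\le2MK^3/R^3$. For $x\in[-R,R]$,
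$$|P(x)-U(x)|=\Big|\frac1{2\pi i}\oint_\Gamma\frac{U(z)(E(z)-1)}{z-x}\,dz\Big|\le\frac{16MK^5}{R^3}=\frac{16}{27}.$$
The polynomial $U$ alternates between $\pm1$ at $K+1$ points of $[-R,R]$. Hence the real polynomial $P$ changes sign $K$ times there. $\square$

*Proof of Lemma 2.7.* Rescale so that $s=1$. Suppose first that the summands $Z_j$ are centered and $y=0$.

For a smooth vector field $h$ whose derivatives have polynomial growth, define
$$\mathcal R_j(h)=\mathbb E[Z_j\cdot h(Z_j)]-\sum_{k=1}^{K-1}\frac1{k!}\big\langle\mathrm{cum}_{k+1}(Z_j),\,\mathbb E\nabla^kh(Z_j)\big\rangle.$$
This vanishes on polynomials of degree at most $K-1$. To see this, compare Taylor coefficients in
$$\mathbb E[Z_je^{t\cdot Z_j}]=\mathbb E[e^{t\cdot Z_j}]\ \nabla_t\log\mathbb E[e^{t\cdot Z_j}],$$
which holds near $0$ because the Poincaré inequality gives exponential moments.

Choose a polynomial field $P$ of degree at most $K-1$ with $\mathbb E\nabla^k(h-P)(Z_j)=0$ for $0\le k<K$. This is a triangular linear system. Then $\mathcal R_j(h)=\mathbb E[Z_j\cdot(h-P)(Z_j)]$. Using $\mathbb E|Z_j|^2\le m\rho^2$ and applying the Poincaré inequality $K$ times, we obtain
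$$|\mathcal R_j(h)|\le\sqrt m\,\rho^{K+1}\big(\mathbb E\|\nabla^Kh(Z_j)\|^2\big)^{1/2}.\tag{10}$$

Let $f$ be a smooth, compactly supported vector field. Parseval's identity for Hermite polynomials gives
$$\|\mathbb E\nabla^kf(x+\sigma G)\|^2\le k!\,\mathbb E|f(x+\sigma G)|^2\qquad(\sigma\ge1).\tag{11}$$
For $r\in[0,1]$, set $X_r=rS+\sigma_rG$ with $\sigma_r^2=1+v(1-r^2)$. Gaussian integration by parts yields
$$\mathbb E[\dot X_r\cdot f(X_r)]=\mathbb E[S\cdot f(X_r)]-vr\,\mathbb E[\operatorname{div}f(X_r)].$$
Put $h_j(x)=\mathbb Ef(rx+r\sum_{i\ne j}Z_i+\sigma_rG)$. Then $\mathbb E\nabla^kh_j(Z_j)=r^k\mathbb E\nabla^kf(X_r)$, which does not depend on $j$. Since cumulants add,
$$\mathbb E[\dot X_r\cdot f(X_r)]=\sum_{k=1}^{K-1}\frac{r^k}{k!}\big\langle E_{k+1},\mathbb E\nabla^kf(X_r)\big\rangle+\sum_j\mathcal R_j(h_j).$$
By (10), (11) and Jensen's inequality, the absolute value of this is at most $A\,(\mathbb E|f(X_r)|^2)^{1/2}$, where
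$$A=\sum_{k=2}^K\|E_k\|+J\sqrt{m\,K!}\,\rho^{K+1}.$$
So the velocity field $\mathbb E[\dot X_r\mid X_r]$ has $L^2$ norm at most $A$. The $W_2$ length of a solution of the continuity equation is at most the time integral of that norm (Ambrosio, Gigli & Savaré, 2008, Theorem 8.3.1). Hence
$$W_2\big(S+G,\ \mathcal N(0,(1+v)I)\big)\le A.$$
Restoring the means adds $\|E_1\|$. Finally, convolve both laws with $\mathcal N(0,I)$ and use $\mathrm{TV}(\mathcal N(x,I),\mathcal N(x',I))\le|x-x'|$. $\square$

*Proof of Proposition 2.8.* Since $\sum_ju_j=M$,
$$n(Y^+-\lambda)=(n-M)(Y_0-\lambda)+\sum_j\big[u_j(Y_j-\lambda)+\eta(u_j-b_j)g(\theta_j)\big].$$
The terms on the right are independent. The first has law $\mathcal N(0,v_0I)$, where $v_0=\eta(n-M)^2/(n-J)\ge2\eta M$. Put
$$v_1=5\eta^2\sum_j(u_j-b_j)^2\le20\eta^2(M+KR^2)\le\eta M,\qquad2s^2=v_0-v_1\ge\eta M.$$
The first term is equal in law to $\sum_j\sqrt5\,\eta(u_j-b_j)G_j+\sqrt2\,sG$. Thus $n(Y^+-\lambda)$ is equal in law to $\sum_jZ_j+\sqrt2\,sG$, with independent $Z_j$ as in Lemma 2.5.

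Let $\Psi_j$ be the corresponding functions. By Lemma 2.6, the derivatives of $\sum_j\Psi_j$ at $0$ of orders $1,\dots,K$ are the cumulants of $\mathcal N(y,vI)$, where
$$y=2M\eta\,\mu(\lambda),\qquad v=v_1+\eta\sum_ju_j^2.$$
Replace each $Z_j$ by $\bar Z_j$ and apply Lemma 2.7 with $\rho^2=4\eta R^2$. We have $s\ge1$ and $K\rho^2/s^2\le8KR^2/M\le4/T\le e^{-4}$. The total error is at most
$$Je^{-K^2}+KJe^{-K^2/5}+J\sqrt m\,e^{-2K}\le e^{-K}.$$
Up to this error, $Y^+$ is an isotropic Gaussian with mean $\lambda+\tau\mu(\lambda)$ and variance
$$\frac\eta{n^2}\Big[\frac{(n-M)^2}{n-M-K}+M+\frac{KR^2}2\Big]\le\frac\eta{n^2}\Big[n+2K+\frac{KR^2}2\Big]\le\frac{\eta(n+\Delta)}{n^2}\le\frac\eta{n-\Delta}.$$
The noise added in Algorithm 1 is therefore well defined and brings the variance to $\eta/(n-\Delta)$. $\square$

## B.3 Proof of the main theorem

*Proof of Theorem 2.3.* Suppose that an iteration starts from an exact copy of $\lambda\in\Lambda^1$. Put
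$$y=\lambda+\tau\mu(\lambda),\qquad y^*=\lambda^*+\tau\mu(\lambda^*),$$
where $\eta/2\le\tau\le1$. Since $\kappa^{-1}I\preceq\nabla^2F\preceq I$ on $\Lambda^1$,
$$|y-y^*|\le\Big(1-\frac\eta{2\kappa}\Big)|\lambda-\lambda^*|.\tag{12}$$
By Proposition 2.8, at a cost of $e^{-K}$ we may assume that the projection step receives an exact copy of $y$. By (5),
$$\mathbb P(\|V-y\|_\infty>\zeta)\le2m\exp\Big(-\frac{\zeta^2\Delta}{2\eta}\Big)\le2me^{-K}.$$
The remaining copy is independent of $V$. Given $V$, the output is therefore an exact copy of a point $\lambda'$ with $\lambda'_i\in\{l_i,r_i,y_i\}$.

Suppose that $\|V-y\|_\infty\le\zeta$. A coordinate is reset only if $y_i$ lies beyond the corresponding endpoint. It is kept only if $y_i\in[l_i-2\zeta,r_i+2\zeta]$. Hence $\lambda'\in\Lambda^1$. We claim that
$$|\lambda'_i-\lambda_i^*|\le|y_i-y_i^*|\qquad\text{for all }i.\tag{13}$$

If $\mu_i(\lambda^*)=0$, then $y_i^*=\lambda_i^*\in[l_i,r_i]$. The number $\lambda'_i$ is either $y_i$ or its projection on this interval, so (13) holds.

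Otherwise $\lambda_i^*=l_i=0$ and $y_i^*\le-\tau\gamma\le-4\zeta$. A reset to $0$ leaves no error. In the other two cases $y_i\ge-2\zeta$, and so $|\lambda_i'|\le|y_i|\le y_i+4\zeta\le y_i-y_i^*$. This proves (13).

Each iteration is a Markov kernel acting on $Y$. By (12), (13) and induction, the law of $Y$ after $t$ iterations is within $t(2m+1)e^{-K}$ of a mixture of copies of points $\lambda\in\Lambda^1$ with
$$|\lambda-\lambda^*|\le\Big(1-\frac\eta{2\kappa}\Big)^t\,2B\sqrt m.$$
At $t=T$, this distance is at most $2B\sqrt m\,e^{-K}$. The final $Y$ is thus within
$$\big[T(2m+1)+2B\sqrt{3Mm/\eta}\,\big]e^{-K}$$
of a copy of $\lambda^*$. By Lemma 2.4, the output blocks add at most $Ne^{-K^2}$. All prefactors are moderate, so the total error is at most $\varepsilon/2$.

The number of calls is $(TJ+N)L=O(\kappa K^5M)$, which gives the stated bound.

For inexact calls, run the same induction and couple each answer with an exact one. In case (L), a block started from an exact copy of a point of $\Lambda^1$ queries outside $\Lambda^{5K}$ with probability at most $e^{-K^2}$. Over all blocks, these events add less than $\varepsilon/2$. $\square$

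## B.4 Proofs for the lower bounds

*Proof of Theorem 2.9.* In (a) and (c), take $p_0=\mathcal N(\beta,I)$ and $g(\theta)=\theta$. Then $p_{\lambda,a}=\mathcal N\big(\frac{\beta-\lambda}{1+a},\frac1{1+a}I\big)$, and any call can be simulated from one draw of $\mathcal N(\beta,I)$. In (a) and (b), give $\beta$ the prior $\mathcal N(0,I)$, so that $\lambda^*=\beta\in[-m,m]^m$ with probability $1-o(1)$.

(a) Success requires $|\hat\lambda-\beta|\le2$. After $n$ draws, the posterior of $\beta$ is Gaussian with covariance $I/(n+1)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian mass. The success probability is therefore at most $\mathbb P(\chi_m^2\le4(n+1))$, which is $o(1)$ if $n<m/8$.

(b) Let $\Theta=\mathbb R^m\times[0,1]$ and $g(x,y)=x$. Partition $\mathbb R^m$ into cubes of side $1/m$, and let $h$ assign independent uniform labels to the cubes. Let $p_0$ be the law of $(x,h(x))$ with $x\sim\mathcal N(\beta,I)$. Under $q^*$ we have $x\sim\mathcal N(0,I)$. By Chebyshev's inequality, the event
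$$\{y=h(x),\ |x|^2\le m+3\sqrt m\}$$
has $q^*$-probability at least $7/9$. A correct algorithm must hit it with probability at least $4/9-o(1)$.

The label of an unseen cube is guessed with probability zero. So hitting the event requires some oracle answer $x_k$ with $|x_k|^2\le m+4\sqrt m$. The labels carry no information about $\beta$. Given the past, $x_k$ is therefore Gaussian with covariance $(1+1/k)I$. If $n<\frac18\sqrt{m/\log m}$, the probability of such an answer is at most
$$n\,\mathbb P\big((1+\tfrac1n)\chi_m^2\le m+4\sqrt m\big)\le n\,\mathbb P\big(\chi_m^2\le m(1-\tfrac1{4n})\big)\le ne^{-m/(64n^2)}=o(1).$$

(c) Now $q^*=\mathcal N(\min(\beta,0),I)$, with the minimum taken coordinatewise. Let $k=\lceil\log m\rceil$ and $X\sim\mathrm{Bin}(2k,\frac12)-k$. Let $\pi_+$ and $\pi_-$ be the laws of $\gamma X$ given that $X$ is even and odd, respectively. Under either prior $\pi_\pm^{\otimes m}$ on $\beta$, Assumption 2.1 holds.

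The sample mean is sufficient. Let $\varphi$ be the density of $\mathcal N(0,1/n)$. Up to sign, $(\pi_+-\pi_-)*\varphi$ is $2\cdot4^{-k}$ times a $2k$-th difference of $\varphi$ with step $\gamma$. Since $\|\varphi^{(2k)}\|_1\le n^k\sqrt{(2k)!}$,
$$\mathrm{TV}(\pi_+*\varphi,\pi_-*\varphi)\le4^{-k}(2k\gamma^2n)^k.$$
If $2k\gamma^2n\le1$, the output laws under the two priors are within $m4^{-k}=o(1)$ of each other.

On the other hand, the formula $|x|=\frac1\pi\int_{\mathbb R}(1-\cos tx)\,t^{-2}dt$ gives
$$\big|\mathbb E[(-1)^X|X|]\big|=\frac1\pi\int_{\mathbb R}\frac{\sin^{2k}(t/2)}{t^2}\,dt\ge\frac c{\sqrt k}.$$
Both priors are symmetric, so their means of $\min(\beta_i,0)$ differ by at least $c\gamma/\sqrt k$. Under either prior, the average coordinate of a sample from $q^*$ has variance at most $(1+\gamma^2k)/m=o(\gamma^2/k)$. The two mixtures of targets are thus at total variation $1-o(1)$. Some instance must have error at least $1/2-o(1)$. $\square$

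## B.5 Proofs for the applications

*Proof of Corollary 3.1.* Take $g=A\theta-c$. The potential of $p_{\lambda,a}$ has Hessian $\nabla^2f+aA^\top A$. The Brascamp–Lieb inequality gives (G), and the Cramér–Rao inequality gives $\nabla^2F\succeq\kappa^{-1}I$. So $F$ has a minimizer $\lambda^*$ with $|\lambda^*|\le\kappa H$. Apply Theorem 2.3 with $B=\kappa H$ and $\gamma=N=1$. $\square$

*Proof of Corollary 3.2.* Consider the larger class of models with $|\beta_i|\le2$ and $|\beta_{ij}|\le1/(2D)$. In this class, path coupling shows that Glauber dynamics contracts Hamming distance by a factor $1-1/(2d)$. It therefore reaches total variation $\delta$ in $O(d\log(d/\delta))$ steps and has spectral gap at least $1/(2d)$ (Levin & Peres, 2017, Chapters 13–15). For $f=\sum_Sv_S\chi_S$, the gap gives
$$\mathrm{Var}f\le2\sum_i\Big(\sum_{S\ni i}|v_S|\Big)^2\le4(D+1)|v|^2.$$

For a lower bound, divide the sets $S$ into $O_D(1)$ classes, within each of which the sets are disjoint and nonadjacent. Fix a class and condition on all spins outside its sets. The sets become independent, $f$ becomes a sum over them, and each configuration of a set has probability bounded below by a constant. An edge then contributes at least $cv_S^2$ to the conditional variance. A vertex $i$ contributes at least $c(v_i+\sum_jv_{ij}x_j)^2$. The mean of this is at least $c_Dv_i^2$, because the law of the neighbors dominates a constant multiple, depending on $D$, of the uniform law. Taking the best class gives $\mathrm{Var}f\ge c_D|v|^2$.

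Let $p_0$ be uniform, and put $g_S=\varrho(\chi_S-c_S)$ with $\varrho=1/(24DK)$. Let $\Lambda$ be the given parameter box scaled by $1/\varrho$, so that $\lambda^*=\beta/\varrho\in\Lambda$. Since $\chi_S^2=1$, the tilt $p_{\lambda,a}$ is the Ising model with parameters $\varrho\lambda_S-a\varrho^2c_S$. For $\lambda\in\Lambda^{5K}$, this model belongs to the larger class.

Assumptions 2.1 and 2.2(L) therefore hold with $\kappa=O_D(K^2)$, $B=1/\varrho$ and $\gamma=1$, and we may take $K=O_D(\log(2d/\varepsilon))$. Theorem 2.3, applied with $\varepsilon/2$, uses $O_D(K^{35})$ calls. Glauber dynamics answers each to the required accuracy in $O_D(dK)$ operations. $\square$
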